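# Global convergence of modified multiplicative update rules for nonnegative matrix factorization beyond bounded iterates

Claude

*Autonomous unpublished manuscript*

**Abstract** Takahashi, Katayama, Seki and Takeuchi proved the global convergence of multiplicative update rules with a positive lower bound on the variables. They assumed a growth condition that keeps the iterates bounded, and left open the unregularized rules for the normalized Kullback–Leibler, $\gamma$- and Rényi divergences. For error functions built from power means, this paper replaces the growth condition with a weaker one that allows unbounded iterates. Under it, the error approaches its limit at the rate $O(1/l)$ in the number $l$ of iterations, and the iterates either converge to a stationary point or tend to infinity polynomially. For the three divergences, with $\gamma>-1$, the second alternative occurs on open sets of data and initial points, and the rate is sharp. Nevertheless, every limit point of the normalized iterates is a stationary point of the original problem, whose only constraint is nonnegativity. For this last statement the data matrix is assumed positive if $|\gamma|<1$ or the Rényi order is less than one. For almost every positive data matrix, the normalized product of the factors converges.

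**Keywords** Nonnegative matrix factorization · Multiplicative update rule · Global convergence · Scale-invariant divergence

**Mathematics Subject Classification** 90C26 · 90C30 · 15A23

## 1 Introduction

Nonnegative matrix factorization (NMF) approximates a nonnegative matrix by a product of two smaller nonnegative matrices. Its best-known algorithms are the multiplicative update rules of Lee and Seung [15]. Yang and Oja [23] extended their construction to a large class of error functions and worked out eleven examples. None of these rules increases the error, but this fact alone says little about the factors.

Gillis and Glineur [9] proposed keeping every variable at or above a constant $\epsilon>0$. Takahashi and Hibi [21] proved that the two Lee–Seung rules, modified in this way, are globally convergent: the iterates have a limit point, and every limit point is stationary for the problem with lower bound $\epsilon$. Takahashi, Katayama, Seki and Takeuchi [22, Theorem 1] generalized this result to rules that satisfy a growth condition.

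Their theorem covers eight of the eleven rules. The other three belong to the normalized Kullback–Leibler divergence, the $\gamma$-divergence and the Rényi divergence. These error functions are invariant under scaling, and the growth condition fails for them. In [22] they are handled by adding a regularization term and deriving different rules. The behavior of the three unregularized rules was left open.

In this paper we give an analysis that does not need bounded iterates. We consider error functions built from power means and replace the growth condition with two weaker inequalities. The error then approaches its limit at the rate $O(1/l)$, and each sequence either converges or tends to infinity polynomially (Theorem 1). For the three open cases, with $\gamma>-1$, we obtain the following results.

1. Global convergence in the sense of [22] is false. The iterates tend to infinity for open sets of positive data matrices and initial points (Theorem 6).
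2. Every limit point of the *normalized* iterates is a stationary point of the problem with lower bound *zero*, whatever value of $\epsilon$ the algorithm uses (Theorem 4). Here we assume a positive data matrix if $|\gamma|<1$ or the Rényi order is less than one.
3. For almost every positive data matrix, the normalized product of the factors converges (Theorem 5).

Section 2 defines the rules. Section 3 states and proves the main theorem, and Section 4 applies it to the rules of Yang and Oja. Section 5 constructs divergent sequences. Section 6 lists what remains open.

## 2 NMF and Multiplicative Update Rules

### 2.1 NMF Optimization Problem

Let $X\in\mathbb R_+^{m\times n}$ have no zero row or column. We write $z=(W,H)$, where $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$, and put $Y=WH$. The symbol $z_\iota$ stands for any entry of $W$ or $H$. The norm $\|\cdot\|$ of an array is the largest absolute value of its entries.

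For an error function $D$ and $\epsilon\ge0$, consider the problem

$$\text{minimize } D(z)\quad\text{subject to } z\in\mathcal F_\epsilon=\{z : z_\iota\ge\epsilon\text{ for all }\iota\}.\tag{$\mathrm P_\epsilon$}$$

The original NMF problem is $(\mathrm P_0)$. A point of $\mathcal F_\epsilon$ is *stationary* for $(\mathrm P_\epsilon)$ if

$$\frac{\partial D}{\partial z_\iota}\ge0,\qquad (z_\iota-\epsilon)\frac{\partial D}{\partial z_\iota}=0\qquad\text{for all }\iota.\tag{1}$$

### 2.2 Multiplicative Update Rules

Let $\varphi_c(s)=(s^c-1)/c$ for $c\ne0$, and let $\varphi_0(s)=\ln s$. The *power mean* with exponent $c$ and weights $w_{ij}\ge0$, $\sum w_{ij}=1$, is $(\sum w_{ij}Y_{ij}^c)^{1/c}$. For $c=0$ it is $\prod Y_{ij}^{w_{ij}}$. We study error functions

$$D(W,H)=E(WH),\qquad E(Y)=\text{constant}+\sum_t\sigma_t\,\varphi_{d_t}(M_t(Y)).\tag{2}$$

Here the sum is finite, $\sigma_t\neq0$ and $d_t$ are real, and $M_t$ is a power mean with exponent $c_t$ and weights $w_{tij}$. Such a representation is fixed throughout.

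For positive $Y$, let $v_{tij}$ be the numbers $w_{tij}Y_{ij}^{c_t}$ divided by their sum over $(i,j)$. Put

$$P_{ij}=\sum_{\sigma_t>0}\sigma_tM_t^{d_t}\frac{v_{tij}}{Y_{ij}},\qquad N_{ij}=\sum_{\sigma_t<0}|\sigma_t|M_t^{d_t}\frac{v_{tij}}{Y_{ij}}.$$

We require every $P_{ij}$ to be positive. Since $\nabla E=P-N$, we have

$$\nabla_WD=(P-N)H^{\mathrm T},\qquad\nabla_HD=W^{\mathrm T}(P-N).\tag{3}$$

Define

$$Q_{ikj}=W_{ik}H_{kj},\qquad A_{ikj}=P_{ij}Q_{ikj},\qquad B_{ikj}=N_{ij}Q_{ikj}.$$

Let $A_\iota=\sum_jA_{ikj}$ if $z_\iota=W_{ik}$, and $A_\iota=\sum_iA_{ikj}$ if $z_\iota=H_{kj}$. Define $B_\iota$ in the same way. Then

$$g_\iota:=z_\iota\frac{\partial D}{\partial z_\iota}=A_\iota-B_\iota,\qquad \Omega:=\sum_{ikj}(A_{ikj}+B_{ikj})=\sum_t|\sigma_t|M_t^{d_t}.$$

Finally, fix real numbers $a>b$ with $a\ge1\ge b$ such that

$$a\ge\max(c_t,d_t)\ \text{ if }\sigma_t>0,\qquad b\le\min(c_t,d_t)\ \text{ if }\sigma_t<0.\tag{4}$$

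The next lemma gives the auxiliary function of Yang and Oja, in the joint form used in [22]. Appendix A contains a proof.

**Lemma 1** For positive $z$ and $\tilde z$,

$$D(z)\le\bar D(z,\tilde z):=D(\tilde z)+\sum_{ikj}\Big[\tilde A_{ikj}\,\varphi_a\big(Q_{ikj}/\tilde Q_{ikj}\big)-\tilde B_{ikj}\,\varphi_b\big(Q_{ikj}/\tilde Q_{ikj}\big)\Big],$$

where a tilde denotes evaluation at $\tilde z$.

Suppose that each entry of one factor of the current point is multiplied by a number $s_\iota$. The sum in Lemma 1 then becomes $\sum_\iota u_\iota(s_\iota)$, where

$$u_\iota(s)=A_\iota\varphi_a(s)-B_\iota\varphi_b(s).$$

Because $u_\iota'(s)=s^{b-1}(A_\iota s^{a-b}-B_\iota)$, this function decreases up to the *multiplier*

$$\mu_\iota=(B_\iota/A_\iota)^{1/(a-b)}$$

and increases beyond it. The ratio $B_\iota/A_\iota$ equals $(NH^{\mathrm T})_{ik}/(PH^{\mathrm T})_{ik}$ for $W_{ik}$, and $(W^{\mathrm T}N)_{kj}/(W^{\mathrm T}P)_{kj}$ for $H_{kj}$.

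### 2.3 Modified Rules and Normalization

Fix $\epsilon>0$ and $z^{(0)}\in\mathcal F_\epsilon$. The modified rule is

$$z_\iota\leftarrow\max\big(\epsilon,\ \mu_\iota(z)\,z_\iota\big).\tag{5}$$

Applying (5) to all entries of $W$ takes $z^{(l)}$ to $z^{(l+1/2)}$. Applying it next to all entries of $H$ gives $z^{(l+1)}$. Each half-step minimizes the auxiliary function over one factor subject to the lower bound, so $D$ does not increase.

For positive $z$, put $\hat Q=Q/\sum_{ikj}Q_{ikj}$. The *normalized point* $\hat z=(\hat W,\hat H)$ is given by

$$\hat W_{ik}=\frac{\sum_j\hat Q_{ikj}}{\sqrt{\pi_k}},\qquad \hat H_{kj}=\frac{\sum_i\hat Q_{ikj}}{\sqrt{\pi_k}},\qquad \pi_k=\sum_{ij}\hat Q_{ikj}.\tag{6}$$

Then $\hat W_{ik}\hat H_{kj}=\hat Q_{ikj}$. Thus (6) rescales the columns of $W$ and the rows of $H$ so that corresponding ones have equal sums and the entries of the product sum to one. We use (6) only to read the output. It is not part of the iteration.

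## 3 Global Convergence Without the Growth Condition

### 3.1 Problem Setting and Main Result

The growth condition of [22, Assumption 3] asks that $\mu_\iota(z)z_\iota\le Cz_\iota^{\omega}$ on $\mathcal F_\epsilon$ for some $C>0$ and $\omega<1$. We use the following assumptions instead.

**Assumption 1** The error function and the rule are as in Section 2, and $D$ is bounded below on $\mathcal F_\epsilon$.

**Assumption 2** There is a constant $C_0$ such that, at all points $z^{(0)},z^{(1/2)},z^{(1)},\dots$,

1. $\Omega\le C_0$;
2. $P_{ij}\ge Y_{ij}^{a-1}/(C_0\|Y\|^a)$ for all $i,j$.

By continuity, Assumption 2 holds for every bounded sequence. It therefore follows from the growth condition, which implies boundedness [22, Lemma 2]. Section 4 verifies it for the three divergences directly from the error function.

**Definition 1 (Scale Invariance)** The error function (2) is *scale-invariant* if every $d_t$ is zero and $\sum_t\sigma_t=0$. In this case $D$ and all multipliers take the same values at $z$ and $\hat z$.

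**Definition 2 (Regular Point)** A point $z^*\in\mathcal F_0$ is *regular* if $P(Y)$ and $N(Y)$ have finite limits as the positive matrix $Y$ tends to $W^*H^*$. The gradient at $z^*$ is then given by (3).

Put

$$D_\infty=\lim_{l\to\infty}D(z^{(l)}),\qquad F_l=D(z^{(l)})-D_\infty.$$

**Theorem 1** Under Assumptions 1 and 2, $F_l=O(1/l)$, and exactly one of the following alternatives holds.

- **(A)** The sequence $z^{(l)}$ converges to a stationary point of $(\mathrm P_\epsilon)$, and $F_l=O(l^{-1-\delta})$ for some $\delta>0$.
- **(B)** There are $\kappa_1,\kappa_2>0$ such that $l^{\kappa_1}\le\|z^{(l)}\|\le l^{\kappa_2}$ for all large $l$, and $\limsup_{l\to\infty}lF_l>0$.

Suppose also that $D$ is scale-invariant. Then, in both cases, $\hat z^{(l)}$ has a limit point, and each of its regular limit points is stationary for $(\mathrm P_0)$. In case (A), $\hat z^{(l)}$ converges to a positive point. In case (B), each of its limit points has a zero entry.

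The constants are not explicit. They may depend on the problem, on $\epsilon$ and on the initial point.

### 3.2 Relation to Existing Work

The closest result is [22, Theorem 1]. It permits general continuously differentiable error functions, whereas Theorem 1 needs the form (2). Within this class, Theorem 1 has weaker hypotheses, and it has a stronger conclusion whenever both theorems apply.

Zhao and Tan [24] obtain bounded iterates from $\ell_1$ regularization. Hien, Leplat and Gillis [11] treat extrapolated rules for convex $\beta$-divergences, and Hood and Schein [12] treat general tensor models with entrywise losses. Both prove stationarity of limit points for a problem with a positive lower bound. Convergence of the whole sequence is proved under boundedness hypotheses by Hien and Gillis [10] for block mirror descent, and by Leplat [16] for joint majorization-minimization. These proofs follow the Kurdyka–Łojasiewicz method [1], and we claim no novelty for the convergence of bounded sequences in (A).

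Chen and So [4] and Chen, Fan and So [3] extend that method to bounded Bregman iterates that approach the boundary. The inequality it needs can fail in logarithmic coordinates [3, Example 2]. None of the results above describes alternative (B), in which the iterates have no limit point. Our contribution is the analysis of that case.

Several ideas in the proof come from elsewhere. Lemma 4(a) is a noncompact relative of the Bochnak–Łojasiewicz inequality [2], and we prove it by Kurdyka's method of definable curves [14]. Bounding the derivative of a majorization gap by its value is a device used by Mairal [18]. Finesso and Spreij [8] studied the array $Q$ in the Hellinger distance. Stationarity of the normalized limit points of a divergent method is known for homogeneous neural networks [17].

### 3.3 Proof of Theorem 1

We call a set or function *definable* if it is definable in the real field expanded by all restricted analytic functions and all real power functions. This structure is o-minimal and polynomially bounded [19]. Infima and suprema over definable families are definable. We use the following facts.

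**Theorem 2 (see [6, 7, 19])**

1. Every definable family of nonempty sets has a definable selection.
2. A definable function $y:(0,s_0)\to\mathbb R$ is $C^1$ and monotone near $0$. Either it vanishes near $0$, or $y(s)/s^\nu$ has a finite nonzero limit for some real $\nu$, called its *order*. In the latter case $sy'(s)/y(s)\to\nu$.
3. In a definable family of such functions, none of which vanishes near $0$, only finitely many orders occur [19, Proposition 5.2].

Write $\Delta_l=F_l-F_{l+1}$. The letters $c$ and $C$ denote positive constants that do not depend on $l$. Define the residual

$$G(z)=\sum_\iota\lambda_\iota g_\iota^2,\qquad \lambda_\iota=1-\epsilon/z_\iota\in[0,1).$$

We first bound $G$ above by the decrease of the error, and then below by the remaining error. These bounds give the rate and the two alternatives. The last step treats the normalized iterates.

We begin with an elementary estimate, proved in Appendix B.

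**Lemma 2** Suppose that a half-step takes $z$ to $z'$, and put $s_\iota=z'_\iota/z_\iota$. Then

$$D(z)-D(z')\ge c\sum_\iota\left[A_\iota(s_\iota^{a/2}-1)^2+B_\iota(s_\iota^{b/2}-1)^2+\frac{\lambda_\iota g_\iota^2}{A_\iota+B_\iota}\right].$$

The sum runs over the updated factor, the coefficients are evaluated at $z$, and $c$ depends only on $a$ and $b$.

The two half-steps use gradients at different points. The joint auxiliary function lets us compare these gradients without any bound on the multipliers.

**Lemma 3** $G(z^{(l)})\le C\Delta_l$ for all integers $l\ge0$.

*Proof* Put $z=z^{(l)}$, $z'=z^{(l+1/2)}$ and $\Delta=\Delta_l\le F_0$. We have $A_\iota+B_\iota\le C_0$ at both points. Hence Lemma 2 bounds by $C\Delta$ the terms of $G(z)$ that belong to $W$ and the terms of $G(z')$ that belong to $H$. The two points have the same $H$, so it suffices to prove

$$|g_\iota(z')-g_\iota(z)|\le C\sqrt\Delta\qquad\text{for }z_\iota=H_{kj}.\tag{7}$$

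Let $s_i=W'_{ik}/W_{ik}$. The inequality $|x^2-1|\le(x-1)^2+2|x-1|$, Lemma 2 and the Cauchy–Schwarz inequality give

$$\sum_i\big(A_{ikj}|s_i^a-1|+B_{ikj}|s_i^b-1|\big)\le C\sqrt\Delta.\tag{8}$$

Let $z'(x)$ be $z'$ with $H_{kj}$ multiplied by $e^x$, and put

$$\xi(x)=\bar D(z'(x),z)-D(z'(x))\ge0.$$

Since $\bar D(z',z)\le D(z)$, we have $\xi(0)\le\Delta$. Moreover,

$$\xi'(x)=\sum_i\big(A_{ikj}s_i^ae^{ax}-B_{ikj}s_i^be^{bx}\big)-g_\iota(z'(x)).\tag{9}$$

We claim that $|\xi''|\le C$ on $[-1,1]$. The derivative of the sum in (9) is bounded by (8) and Assumption 2. For the other term, let $y_{ij}(x)=\ln Y_{ij}$ and $f_t(x)=\ln M_t$ along $z'(x)$. Every $y'_{ij}$ and $y''_{ij}$ lies in $[0,1]$, and

$$f_t'=\sum v_{tij}y_{ij}',\qquad f_t''=c_t\Big(\sum v_{tij}(y_{ij}')^2-(f_t')^2\Big)+\sum v_{tij}y''_{ij},$$

where the sums run over all entries of $Y$. Thus $0\le f_t'\le1$ and $|f_t''|\le|c_t|+1$. The second derivative of $\varphi_{d_t}(e^{f_t})$ is $e^{d_tf_t}(f_t''+d_t(f_t')^2)$. Therefore the second derivative of $D(z'(x))$ has absolute value at most $C\Omega(z')$ on $[-1,1]$. This proves the claim.

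Taylor's formula now gives $0\le\Delta+\xi'(0)x+Cx^2$ for $|x|\le1$. Hence $|\xi'(0)|\le\Delta/x+Cx$ for $0<x\le1$, and so $|\xi'(0)|\le C\sqrt\Delta$. Together with (8) and (9), this proves (7). □

Next we bound $G$ below on a set that need not be compact. Put $F=D-D_\infty$ and

$$\mathcal Z=\{z\in\mathcal F_\epsilon:\ \Omega(z)\le C_0,\ 0<F(z)\le F_0\}.$$

Let $R(z)=\|Q\|/\min Q_{ikj}$ if $D$ is scale-invariant, and $R(z)=\|Q\|/\epsilon^2$ otherwise. In both cases,

$$1\le\|Q\|/\min Q_{ikj}\le R(z)\le\|z\|^2/\epsilon^2.\tag{10}$$

**Lemma 4** There are $c,s_0,K>0$ and $\theta\in(1/2,1)$ such that the following hold for all $z\in\mathcal Z$.

- (a) If $F(z)<s_0$, then $G(z)\ge cF(z)^2$.
- (b) If $L\ge2$, $R(z)\le L$ and $F(z)\le L^{-K}$, then $G(z)\ge F(z)^{2\theta}$.

*Proof* The functions $\Omega$, $G$ and $R$ are definable. On $\{\Omega\le C_0\}$ the terms of (2) with $d_t\ne0$ are bounded. On this set, $e^D$ is therefore the product of $\prod_{d_t=0}M_t^{\sigma_t}$ and the exponential of a bounded definable function. It follows that $e^D$ is definable there, and so is $\mathcal Z$. On $\mathcal Z$ the values of $e^D$ lie in a compact subinterval of $(0,\infty)$, so $F|_{\mathcal Z}$ is definable too.

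Consider any definable curve $z(s)\in\mathcal Z$ with $F(z(s))=s$ for small $s>0$. Theorem 2, applied to $z_\iota(s)-\epsilon$, and the chain rule give

$$\left|\frac{sz_\iota'}{z_\iota}\right|\le C\lambda_\iota,\qquad s=\sum_\iota g_\iota\frac{sz_\iota'}{z_\iota}\tag{11}$$

for small $s$. Here and below the constants may depend on the curve. In particular, $s\le C\sqrt{G(z(s))}$.

(a) Let $\psi(s)$ be the infimum of the number $1$ and the values $G(z)$ with $z\in\mathcal Z$ and $F(z)=s$. If (a) fails, then $\liminf_{s\to0}\psi(s)/s^2=0$, and monotonicity gives $\psi(s)=o(s^2)$. Select a curve as above with $G(z(s))\le\psi(s)+s^3$. This contradicts $s\le C\sqrt{G(z(s))}$.

(b) Define $\psi_L$ like $\psi$, with the extra restriction $R(z)\le L$. By (a), it is positive near $0$. We show that its order is less than $2$. This is clear if $\psi_L=1$ near $0$. Otherwise, select a curve with $R(z(s))\le L$ and $G(z(s))\le2\psi_L(s)$. Let $\nu_\iota\le0$ be the order of $z_\iota(s)$. We have

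$$\sum_\iota\nu_\iota g_\iota=0.\tag{12}$$

Indeed, if $D$ is not scale-invariant, the curve is bounded and every $\nu_\iota$ is zero. If $D$ is scale-invariant, all $Q_{ikj}(s)$ have the same order. Replacing each $z_\iota$ by $z_\iota e^{x\nu_\iota}$ then multiplies $Y$ by a scalar and leaves $D$ unchanged. Differentiation in $x$ gives (12).

Put $h_\iota=sz_\iota'/z_\iota-\nu_\iota$. These functions are definable and tend to zero, so $|h_\iota|\le s^\delta$ near $0$ for some $\delta>0$. Also $|h_\iota|\le C\lambda_\iota$. This follows from (11) if $\nu_\iota=0$, and from $\lambda_\iota\to1$ if $\nu_\iota<0$. Hence $|h_\iota|\le Cs^{\delta/2}\sqrt{\lambda_\iota}$. By (11) and (12),

$$s=\sum_\iota g_\iota h_\iota\le Cs^{\delta/2}\sqrt{\psi_L(s)}.$$

Thus the order of $\psi_L$ is less than $2$.

Only finitely many orders occur as $L$ varies. Choose $\theta\in(1/2,1)$ so that $2\theta$ exceeds all of them. Then

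$$s_L=\sup\{s'\in(0,1]:\ \psi_L(s)\ge s^{2\theta}\text{ for }0<s<s'\}$$

is a positive, nonincreasing, definable function of $L$. Theorem 2, in the variable $1/L$, shows that $s_L>L^{-K}$ for all $L\ge2$ if $K$ is large enough. □

We measure the motion of the iterates by the array $Z$ with entries $Z_{ikj}=Q_{ikj}^{a/2}$.

**Lemma 5** We have $F_l=O(1/l)$. If $z$ is $z^{(l)}$ or $z^{(l+1/2)}$, and $z'$ is a later point of the same iteration, then

$$\|Z'-Z\|\le C\sqrt{\Delta_l}\,\|Z\|.\tag{13}$$

Furthermore, $\ln\|z^{(l)}\|=O(\ln l)$. If $lF_l\to0$, then $\ln\|z^{(l)}\|=o(\ln l)$.

*Proof* For the rate we may assume that every $F_l$ is positive. Lemmas 3 and 4(a) give $\Delta_l\ge cF_l^2$ for large $l$. Hence $1/F_{l+1}-1/F_l\ge c$, and $F_l=O(1/l)$.

Since $a\ge1$, $Y_{ij}\ge Q_{ikj}$ and $\|Y\|\le r\|Q\|$, Assumption 2 gives $A_{ikj}\ge cZ_{ikj}^2/\|Z\|^2$. A half-step multiplies $Z_{ikj}$ by $s_\iota^{a/2}$, where $z_\iota$ is $W_{ik}$ or $H_{kj}$. By Lemma 2, the change is at most

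$$C\|Z\|\sqrt{A_\iota}\,|s_\iota^{a/2}-1|\le C\|Z\|\sqrt{\Delta_l}.$$

This proves (13) for one half-step. It follows for two, because $\Delta_l$ is bounded.

By (13) and $\|z\|\le\|Q\|/\epsilon$,

$$\ln\|z^{(l)}\|\le C+C\sum_{l'<l}\sqrt{\Delta_{l'}}\le C+C\sum_{0\le h\le\log_2l}\sqrt{2^hF_{2^h}}.$$

The last step applies the Cauchy–Schwarz inequality to each block $2^h\le l'<2^{h+1}$. Both growth estimates follow. □

**Lemma 6** Either (A) holds, or (B) holds and $R(z^{(l)})\to\infty$.

*Proof* A point of $\mathcal F_\epsilon$ fixed by both half-steps satisfies $\mu_\iota\le1$, with equality if $z_\iota>\epsilon$. It is therefore stationary for $(\mathrm P_\epsilon)$. If some $F_l$ is zero, Lemma 2 shows that $z^{(l)}$ is such a point, and (A) holds. Assume from now on that every $F_l$ is positive.

Let $K'\ge K$ be a constant to be chosen. Suppose first that, for some $l_0$,

$$F_{l_0}\le L^{-K'},\qquad\text{where }L=2R(z^{(l_0)}).\tag{14}$$

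We show by induction that $R(z^{(l)})\le L$ for all $l\ge l_0$. Suppose that this holds for $l_0\le l\le l_1$. For these $l$, Lemmas 3 and 4(b) and the concavity of $x^{1-\theta}$ give

$$\Delta_l\ge cF_l^{2\theta},\qquad\sqrt{\Delta_l}\le C\frac{\Delta_l}{F_l^\theta}\le C\big(F_l^{1-\theta}-F_{l+1}^{1-\theta}\big).\tag{15}$$

By (10) and (13), every entry of $Z$ satisfies

$$\sum_{l=l_0}^{l_1}\left|\frac{Z^{(l+1)}_{ikj}}{Z^{(l)}_{ikj}}-1\right|\le CL^{a/2}F_{l_0}^{1-\theta}\le CL^{a/2-K'(1-\theta)}.$$

Here $L\ge2$, and $C$ does not depend on $l_0$, $l_1$ or $K'$. We can thus fix $K'$ so large that every $Q_{ikj}$ changes by a factor between $2^{-1/2}$ and $2^{1/2}$ from time $l_0$ to time $l_1+1$. Then $R(z^{(l_1+1)})\le L$, which completes the induction.

Now (15) holds for all $l\ge l_0$, so $\sum_l\sqrt{\Delta_l}<\infty$. By (13), the sequence is bounded, and hence every $A_\iota$ is bounded away from zero. Lemma 2 then shows that the increments of $z_\iota^{a/2}$ are absolutely summable. Thus $z^{(l)}$ converges, and by continuity its limit is fixed by both half-steps. The first inequality in (15) also gives $F_{l+1}^{1-2\theta}-F_l^{1-2\theta}\ge c$. Therefore $F_l=O(l^{-1/(2\theta-1)})$, and (A) holds.

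If (14) holds for no $l_0$, then

$$2R(z^{(l)})>F_l^{-1/K'}\ge c\,l^{1/K'}.$$

By (10), $\|z^{(l)}\|$ grows at least polynomially. Lemma 5 supplies the upper bound and excludes $lF_l\to0$. This is (B). □

The last lemma uses the lower bound $\epsilon$ in an essential way. An entry whose multiplier stays above $1+\delta$ would exceed the polynomial bound within $O(\ln l)$ iterations, and the normalized iterates hardly move in that time.

**Lemma 7** Let $D$ be scale-invariant. Then $\|\hat z^{(l+1)}-\hat z^{(l)}\|\to0$. Every limit point $z^*$ of $\hat z^{(l)}$ satisfies

$$\liminf_{z\to z^*,\ z>0}\mu_\iota(z)\le1\qquad\text{for all }\iota.$$

*Proof* Formula (6) expresses $\hat z$ as a function of $Z/\|Z\|$. Both quotients in (6) are at most $\sqrt{\pi_k}$. The function therefore extends continuously to the compact set of nonnegative arrays of norm one, and it is uniformly continuous.

Put $T_l=\lceil(\ln l)^2\rceil$. By (13), the total motion of $Z/\|Z\|$ over all half-steps between times $l$ and $l+T_l$ is at most

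$$C\sum_{l\le l'<l+T_l}\sqrt{\Delta_{l'}}\le C\sqrt{T_lF_l}\longrightarrow0.$$

Hence the largest distance from $\hat z^{(l)}$ to a normalized point of this interval, including the half-steps, tends to zero. This proves the first assertion.

Suppose that $\mu_\iota\ge1+\delta$ at all positive points near $z^*$, where $\delta>0$. Take large $l$ along a subsequence with $\hat z^{(l)}\to z^*$. Since $\mu_\iota(z)=\mu_\iota(\hat z)$, each of the next $T_l$ iterations multiplies $z_\iota$ by at least $1+\delta$. Thus

$$\|z^{(l+T_l)}\|\ge\epsilon(1+\delta)^{T_l},$$

which contradicts the polynomial bound of Lemma 5. □

*Proof of Theorem 1* Lemmas 5 and 6 prove the first part. Let $D$ be scale-invariant. The entries of $\hat z^{(l)}$ lie in $[0,1]$, so a limit point exists. In case (A), $\hat z^{(l)}$ converges to the normalization of a positive point. In case (B), $R(\hat z^{(l)})=R(z^{(l)})\to\infty$, so no limit point is positive.

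Let $z^*$ be a regular limit point. If $(\nabla_WD)_{ik}<0$ at $z^*$, then $(NH^{\mathrm T})_{ik}>(PH^{\mathrm T})_{ik}\ge0$ there. The multiplier of $W_{ik}$ is then at least some $1+\delta>1$ at all nearby positive points, contrary to Lemma 7. Hence $\nabla_WD(z^*)\ge0$. In the same way, $\nabla_HD(z^*)\ge0$.

At positive points, $\sum_\iota g_\iota=2\sum_t\sigma_t=0$. By continuity this also holds at $z^*$, where every $g_\iota$ is nonnegative. Thus every $g_\iota(z^*)$ is zero, and (1) holds with $\epsilon=0$. □

## 4 Application of Theorem 1 to the Rules of Yang and Oja

Ten of the eleven error functions in [22, Table 1] have the form (2). The exception is the dual I-divergence, which [22] already covers for positive $X$.

Seven of the ten are sums over the entries of $Y$. Table 1 shows their $(i,j)$-th terms up to constants, with $x=X_{ij}$ and $\varphi_d=\varphi_d(Y_{ij})$. A single entry is a power mean for any exponent, and we take $c_t=d_t$. Terms with coefficient zero are omitted. With the listed exponents, Lemma 1 gives the auxiliary functions of [22, Table 2].

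**Table 1** Separable error functions in the form (2).

| Error function | Term | $(a,b)$ |
|---|---|---|
| Euclidean distance | $2\varphi_2-2x\varphi_1$ | $(2,1)$ |
| I-divergence | $\varphi_1-x\varphi_0$ | $(1,0)$ |
| Itakura–Saito | $\varphi_0-x\varphi_{-1}$ | $(1,-1)$ |
| $\alpha$-divergence | $(\varphi_1-x^\alpha\varphi_{1-\alpha})/\alpha$ | $(\max(1,1-\alpha),\min(1,1-\alpha))$ |
| $\beta$-divergence | $\varphi_{\beta+1}-x\varphi_\beta$ | $(\max(1,\beta+1),\min(1,\beta))$ |
| Log-Quad | $2\varphi_2+\varphi_1-x(2\varphi_1+\varphi_0)$ | $(2,0)$ |
| $\alpha\beta$-Bregman | $\alpha(\alpha-1)(\varphi_\alpha-x\varphi_{\alpha-1})+\beta(1-\beta)(\varphi_\beta-x\varphi_{\beta-1})$ | $(\alpha,\beta-1)$ |

These rules satisfy the growth condition [22, Lemma 7]. Assumption 2 therefore holds and alternative (B) is impossible, which gives the following theorem.

**Theorem 3** Let $X$ be positive. For each error function in Table 1, every $\epsilon>0$ and every initial point in $\mathcal F_\epsilon$, alternative (A) holds.

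We now turn to the three scale-invariant divergences. Each has the form

$$E(Y)=\ln M^+(Y)-\ln M^-(Y)+\text{constant}.\tag{16}$$

Here $M^+$ has exponent $p$ and uniform weights. The mean $M^-$ has exponent $q<p$ and weights proportional to $w_{ij}=X_{ij}^{p-q}$. Table 2 lists the exponents.

**Table 2** Scale-invariant error functions considered below.

| Error function | Parameter range | $p$ | $q$ |
|---|---|---|---|
| Normalized Kullback–Leibler | | $1$ | $0$ |
| $\gamma$-divergence | $\gamma>-1,\ \gamma\ne0$ | $1+\gamma$ | $\gamma$ |
| Rényi divergence | $\rho>0,\ \rho\ne1$ | $1$ | $1-\rho$ |

We have

$$P_{ij}=\frac{Y_{ij}^{p-1}}{\sum_{i'j'}Y_{i'j'}^p},\qquad N_{ij}=\frac{w_{ij}Y_{ij}^{q-1}}{\sum_{i'j'}w_{i'j'}Y_{i'j'}^q}.\tag{17}$$

We take $a=\max(1,p)$ and $b=\min(0,q)$. This gives exactly the three unregularized auxiliary functions of [22, Table 2].

**Theorem 4** For each error function in Table 2, every $\epsilon>0$ and every initial point in $\mathcal F_\epsilon$, Assumptions 1 and 2 hold. Suppose in addition that $X$ is positive if $|\gamma|<1$ or $\rho<1$. Then every limit point of $\hat z^{(l)}$ is regular and stationary for $(\mathrm P_0)$.

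*Proof* Since $p>0$, we have $M^-\le\|Y\|\le(mn)^{1/p}M^+$, so $D$ is bounded below. Also $\Omega=2$. Since $p\le a$,

$$P_{ij}\ge\frac{(Y_{ij}/\|Y\|)^{p-1}}{mn\|Y\|}\ge\frac{Y_{ij}^{a-1}}{mn\|Y\|^a}.$$

Thus both assumptions hold.

Let $z^*$ be a limit point and put $Y^*=W^*H^*$. By Theorem 1, it remains to show that $z^*$ is regular. The error does not increase, so $M^-\ge c$ on the normalized products.

*Case $q\le0$.* The bound on $M^-$ forces $Y^*_{ij}>0$ whenever $X_{ij}>0$. Hence $N$ has a finite limit. So does $P$, because either $p=1$, or $X$ and therefore $Y^*$ is positive.

*Case $q\ge1$.* The numerators in (17) have finite limits, and the denominators have positive limits.

*Case $0<q<1$.* Here $X$ is positive and $p\ge1$. Thus $P$ is bounded near $Y^*$, while $N_{ij}\to\infty$ whenever $Y_{ij}^*=0$. Suppose that $Y^*_{ij}=0$. If $W^*_{ik}>0$ for some $k$, then

$$(W^{\mathrm T}N)_{kj}\ge W_{ik}N_{ij}\to\infty\qquad\text{as }z\to z^*.$$

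Otherwise row $i$ of $Y^*$ vanishes. Choose an entry $H^*_{kj'}>0$. Then

$$(NH^{\mathrm T})_{ik}\ge N_{ij'}H_{kj'}\to\infty.$$

In both situations a multiplier tends to infinity, contrary to Lemma 7. Hence $Y^*$ is positive. □

Theorem 4 also yields stationary points for several separable error functions. Rescale a limit point so that the two denominators in (17) agree, which is possible because $p>q$. Then $P-N$ is a positive multiple of the matrix with entries $Y_{ij}^{p-1}-w_{ij}Y_{ij}^{q-1}$. The rescaled point is therefore stationary for $(\mathrm P_0)$ with the I-divergence, the $\beta$-divergence with $\beta=\gamma$, or the $\alpha$-divergence with $\alpha=\rho$, respectively. The choice $\gamma=1$ gives the Euclidean distance.

For typical data, the normalized product has only one limit point.

**Theorem 5** Fix $m,n,r$ and an error function in Table 2. For every positive $X$ outside a set of Lebesgue measure zero, $\hat W^{(l)}\hat H^{(l)}$ converges for every $\epsilon>0$ and every initial point in $\mathcal F_\epsilon$.

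*Proof* The normalized products are bounded, and their increments tend to zero by Lemma 7. Their set of limit points is thus connected. By Theorem 4, it suffices to show that for almost every $X$ the regular stationary points have only finitely many products with entry sum one.

The map $X\mapsto w$ is a diffeomorphism of the positive orthant. Let $\mathcal C$ be the definable set of pairs $(w,Y)$ in which $Y$ is such a product for the data $w$. Select a stationary factorization $(W,H)$ definably on $\mathcal C$. By definable stratification [7], $\mathcal C$ is a finite union of definable $C^1$ manifolds with the following properties. On each of them, $(W,H)$ is $C^1$ and has a constant zero pattern, and the projection $(w,Y)\mapsto Y$ has constant rank.

Consider one such manifold, of dimension $d$, on which the rank is $d'$. Locally its projection is a manifold $V$ of dimension $d'$, and its fibers have dimension $d-d'$. The partial derivatives of $D$ vanish at the positive entries of $(W,H)$, and the zero entries do not vary. Hence $\langle P-N,U\rangle=0$ for every $w$ in the local fiber over $Y$ and every tangent vector $U\in T_YV$. By (17), this reads

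$$\sum_{Y_{ij}>0}w_{ij}\Big(\langle P,U\rangle Y_{ij}^q-Y_{ij}^{q-1}U_{ij}\Big)=0.$$

Here we used that $U$ vanishes where $Y$ does, and that $Y$ is positive if $q<1$.

This is a linear equation in $w$. If all its coefficients vanish, then $U=\langle P,U\rangle Y$, and $\sum U_{ij}=0$ forces $U=0$. The fiber therefore satisfies $d'$ independent linear equations. Thus $d-d'\le mn-d'$, and $\dim\mathcal C\le mn$. By the fiber dimension formula [6], the set of $w$ with infinitely many $Y$ has dimension less than $mn$. It therefore has measure zero. □

For $\gamma<-1$ our verification of the second part of Assumption 2 does not apply. That part is not used in the proof of the rate, so $F_l=O(1/l)$ still holds for positive $X$. We make no claim about the iterates in this range.

## 5 Divergent Sequences for Kullback–Leibler, Gamma and Rényi Divergences

We now show that normalization cannot be omitted from Theorem 4, and that $O(1/l)$ cannot be replaced with $o(1/l)$ in Theorem 1. The construction uses a classical matrix of rank three and nonnegative rank four [5]. Its positive deformations were studied by Kubjas, Robeva and Sturmfels [13].

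**Theorem 6** Let $m=n=4$ and $r=3$, and fix an error function in Table 2. There is a nonempty open set of positive matrices $X$ such that, for every $\epsilon>0$, alternative (B) holds on a nonempty open set of initial points. In particular, the modified rule is not globally convergent in the sense of [22].

*Proof* Let $\mathcal N$ be the closed set of products of nonnegative $4\times3$ and $3\times4$ matrices. Let $\mathbf u_1,\dots,\mathbf u_4$ be the vectors $(\pm1,\pm1)$, and let $\mathbf v_1,\dots,\mathbf v_4$ be $(\pm1,0)$ and $(0,\pm1)$. For $0<\tau\le1$, put

$$(X_\tau)_{ij}=1+\tau\langle\mathbf u_i,\mathbf v_j\rangle.$$

This matrix has rank three and entry sum $16$. It is positive if $\tau<1$.

The matrix $X_1$ has eight positive entries, and a nonnegative rank-one matrix supported on them has at most two. Hence $X_1\notin\mathcal N$. On the other hand, let $\mathbf f_1,\mathbf f_2,\mathbf f_3$ be unit vectors in the plane with sum zero. Then

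$$\frac13\sum_{k=1}^3\Big(1+\frac{\langle\mathbf u_i,\mathbf f_k\rangle}{\sqrt2}\Big)\big(1+\langle\mathbf v_j,\mathbf f_k\rangle\big)=1+\frac{\langle\mathbf u_i,\mathbf v_j\rangle}{2\sqrt2},$$

and all factors on the left are nonnegative. Therefore $\tau^*=\max\{\tau:X_\tau\in\mathcal N\}$ exists and lies in $(0,1)$. Put $X^*=X_{\tau^*}$.

For positive $X$, write $E_X$ for (16), with the constant chosen so that $E_X(X)=0$. Consider the power means of the array $Y_{ij}/X_{ij}$ with exponents $p$ and $q$, both with weights proportional to $X_{ij}^p$. Then $E_X(Y)$ is the logarithm of their ratio. On the simplex of nonnegative matrices with entry sum one, it is jointly continuous in $(X,Y)$ with values in $[0,\infty]$. It vanishes only when $Y$ is proportional to $X$. For $Y_{ij}$ proportional to $X_{ij}e^{x_{ij}}$,

$$E_X(Y)=\tfrac{p-q}{2}\operatorname{Var}(x)+O(\|x\|^3),$$

where the variance uses the same weights.

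Let $V$ be the manifold of positive rank-three matrices with entry sum one. The expansion shows that $X^*/16$ is a nondegenerate minimum of $E_{X^*}|_V$. By the implicit function theorem, there are open neighborhoods $V_0\subset V$ of $X^*/16$ and $\mathcal X$ of $X^*$ such that, for each $X\in\mathcal X$, the function $E_X|_{V_0}$ has exactly one critical point $Y(X)$. This point depends continuously on $X$.

After shrinking $\mathcal X$, we can find $\delta>0$ and a nonempty open set $\mathcal U$ of positive pairs, with entries bounded away from zero, such that for all $X\in\mathcal X$:

1. every $Y$ in the simplex with rank at most three and $E_X(Y)\le\delta$ lies in $V_0$;
2. $E_X(WH)<\delta$ for all $(W,H)\in\mathcal U$.

The first property follows from continuity and compactness. For the second, perturb a nonnegative factorization of $X^*$. For any $\epsilon$, a large multiple of $\mathcal U$ lies in $\mathcal F_\epsilon$ and has the same errors. We take the initial point in this multiple.

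If $\tau$ is slightly larger than $\tau^*$, then $Y(X_\tau)=X_\tau/16\notin\mathcal N$. Hence the set

$$\{X\in\mathcal X:\ Y(X)\notin\mathcal N\}$$

is open and nonempty. Let $X$ belong to it, and suppose that (A) holds. By Theorem 1, $\hat z^{(l)}$ converges to a positive point at which $\nabla D=0$. Its product $Y$ has error at most $\delta$, so $Y\in V_0$. Both factors then have rank three, and multiplication is a submersion onto the rank-three matrices at this point. Thus $Y$ is critical for $E_X|_{V_0}$, which means that $Y=Y(X)$. This is impossible, because $Y\in\mathcal N$. Hence (B) holds. □

## 6 Conclusions

For error functions built from power means, the growth condition of [22] can be replaced with Assumption 2, which allows unbounded iterates. This makes it possible to analyze the unregularized rules for the normalized Kullback–Leibler divergence, the $\gamma$-divergence with $\gamma>-1$ and the Rényi divergence. Their iterates can tend to infinity. Under the hypotheses of Theorem 4, however, their normalized limit points are stationary for the original problem, so neither regularization nor a decreasing lower bound is needed for stationarity.

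Three questions remain open. The first is whether the normalized factors themselves converge in case (B). The second is how the iterates behave for $\gamma<-1$. The third concerns limit points that are not regular, which we have not excluded when $X$ has zero entries and $|\gamma|<1$ or $\rho<1$.

## A Proof of Lemma 1

Put $S_{ij}=Y_{ij}/\tilde Y_{ij}$ and $m_t=M_t(Y)/M_t(\tilde Y)$. Then $m_t$ is the power mean of $S$ with exponent $c_t$ and weights $\tilde v_{tij}$, and

$$\varphi_{d_t}(M_t(Y))-\varphi_{d_t}(M_t(\tilde Y))=M_t(\tilde Y)^{d_t}\varphi_{d_t}(m_t).$$

Both $\varphi_c(s)$ and power means are nondecreasing in the exponent. For $\sigma_t>0$, condition (4) and the convexity of $\varphi_a$ give

$$\varphi_{d_t}(m_t)\le\varphi_a(m_t)\le\sum_{ij}\tilde v_{tij}\varphi_a(S_{ij})\le\sum_{ikj}\tilde v_{tij}\frac{\tilde Q_{ikj}}{\tilde Y_{ij}}\,\varphi_a\Big(\frac{Q_{ikj}}{\tilde Q_{ikj}}\Big).$$

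For $\sigma_t<0$, the reverse inequalities hold with $b$ in place of $a$, since $\varphi_b$ is concave. Multiplying by $\sigma_tM_t(\tilde Y)^{d_t}$ and summing over $t$ proves the lemma. □

## B Proof of Lemma 2

By Lemma 1, $D(z)-D(z')\ge-\sum_\iota u_\iota(s_\iota)$. We fix $\iota$ and omit it from the notation. The number $s=\max(1-\lambda,\mu)$ minimizes $u$ on $[1-\lambda,\infty)$. We prove two lower bounds for $-u(s)$.

First, $B\le As^{a-b}$, with equality if $s>1$. Since $\varphi_b(s)\le0$ for $s\le1$, it follows in all cases that

$$-u(s)\ge A\chi(s),\qquad\chi(s):=s^{a-b}\varphi_b(s)-\varphi_a(s).$$

We have $\chi(1)=0$ and $\chi'(s)=(a-b)s^{a-b-1}\varphi_b(s)$. Thus $\chi(s)>0$ for $s\ne1$, and $\chi''(1)=a-b>0$. Also $\chi(s)\to1/a$ as $s\to0$. As $s\to\infty$:

- $\chi(s)/s^a\to1/b-1/a>0$ if $b>0$;
- $\chi(s)/s^a\to\infty$ if $b=0$;
- $\chi(s)/s^{a-b}\to1/|b|$ if $b<0$.

Hence $\chi(s)\ge c(s^a+s^{a-b})$ for large $s$. The function

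$$\zeta(s)=(s^{a/2}-1)^2+s^{a-b}(s^{b/2}-1)^2$$

is bounded near $0$, is $O((s-1)^2)$ near $1$, and is $O(s^a+s^{a-b})$ at infinity. Therefore $\chi\ge c\zeta$ on $(0,\infty)$. Using $B\le As^{a-b}$ again, we obtain

$$-u(s)\ge c\big[A(s^{a/2}-1)^2+B(s^{b/2}-1)^2\big].\tag{18}$$

Second, the function $x\mapsto u(e^x)$ vanishes at $0$ and has derivative $g$ there. On $[-1,1]$ its second derivative is at most $C_1(A+B)$, where $C_1\ge1$ depends only on $a$ and $b$. Take

$$x=-\frac{\lambda g}{C_1(A+B)}.$$

Since $|g|\le A+B$, we have $|x|\le\lambda$, and so $e^x\ge1+x\ge1-\lambda$. The minimality of $s$ gives

$$-u(s)\ge-gx-\frac{C_1(A+B)}2x^2\ge\frac{\lambda g^2}{2C_1(A+B)}.\tag{19}$$

Averaging (18) and (19) and summing over $\iota$ proves the lemma. □
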